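# A NONLINEAR GROTHENDIECK INEQUALITY AND THE SHARP GEVREY ORDER FOR TWO SUFFICIENT OPTIMALITY CONDITIONS IN SPACES OF CONTINUOUS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## § 1. INTRODUCTION

Let $X,Y$ be real Banach spaces, $T$ a locally compact Hausdorff space, and $C_0(T)$ the space of continuous functions vanishing at infinity, with the supremum norm. This covers $c_0$, $C[0,1]$, $\ell_\infty$ and $L_\infty$. By a measure we mean a non-negative element of $C_0(T)^*$. Given maps $f:X\to\mathbb R$, $F:X\to Y$, $G:X\to C_0(T)$, a closed convex set $C\subset X$ and a closed convex cone $K\subset Y$, we study the problems

$$(\mathrm I)\ \begin{cases}\text{minimize } f(x),\\ \text{subject to } F(x)\in K,\ x\in C,\end{cases}\qquad(\mathrm{II})\ \begin{cases}\text{minimize } f(x),\\ \text{subject to } F(x)=0,\ G(x)\le 0.\end{cases}$$

Continuing work of Maurer and Zowe [2], Luu [1, Theorem 3.1] proved that a regular Kuhn–Tucker point of (I) is a local solution if the Hessian of the Lagrangian is coercive on the linearizing cone. For (II) with finite $T$, his Theorem 4.4 shows that positive multipliers suffice, provided that all constraints are active, $F'$ is onto and $(F',G')$ is injective.

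Already for the constraint $x\ge0$ in $C_0(T)$ with $T$ infinite, coercivity is impossible and positivity of the multiplier is not enough (Remark 4.1). The usual remedy, due to Ioffe [3] and Maurer [4], is to use a second, weaker norm. One then *assumes* a remainder estimate such as

$$\Big|g(x)-g(0)-g'(0)x-\tfrac12g''(0)(x,x)\Big|\le\|x\|\int x^2\,d\mu\qquad(x\text{ near }0),\tag{1.1}$$

which in applications is checked from the integral form of the data.

We show that smoothness alone gives (1.1) for some measure $\mu$, and we determine how much smoothness is needed. *The estimate holds for every functional on $C_0(T)$ whose derivatives near $0$ satisfy $\|g^{(l)}\|\le AB^l(l!)^2$. For infinite $T$ it can fail as soon as $B$ is replaced by any sequence tending to infinity.*

For quadratic forms, domination by $\int x^2d\mu$ is Grothendieck's theorem (see [5]). Its multilinear extension by Blei [6] and Tonge [7] gives $\sum_m|P(x_m)|\le c_d\|P\|\,\|\sum_m x_m^2\|^{d/2}$ for homogeneous polynomials of degree $d$. For $d\ge3$ this bound is superlinear in $\|\sum x_m^2\|$, so it does not directly produce a measure. Domination of cubic polynomials by $\int|x|^3d\mu$ is in fact false [8]. Summability results for holomorphic maps are given in [9], and compactness of uniformly continuous derivatives on $c_0$ is proved in [10]. We know of no earlier form of (1.1) for general analytic functionals, and of no earlier smoothness threshold.

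Section 2 proves (1.1). Section 3 deduces two sufficient conditions for data of Gevrey order 2. For (I), with $X=C_0(T)$ and $\dim Y<\infty$, coercivity at a regular point is needed only in $L_2(\mu)$. For (II), with all constraints active and $(F',G')$ left invertible, a suitable arbitrarily small increase of the multiplier turns a Kuhn–Tucker point into a local solution. Section 4 constructs, for infinite $T$, one functional for which all three results fail and which has every Gevrey order $s>2$.

## § 2. A DOMINATION PROPERTY FOR FUNCTIONALS OF GEVREY ORDER 2

**DEFINITION 2.1.** *A map $g$ between Banach spaces has Gevrey order $s$ at $\bar x$ if, for some $A,B>0$, it is infinitely Fréchet differentiable on the ball $\|x-\bar x\|<1/B$ and satisfies there*

$$\|g^{(l)}(x)\|\le AB^l(l!)^s\qquad(l\ge1).\tag{2.1}$$

Derivatives are normed as multilinear maps. Analytic maps have order 1, and therefore also order 2.

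We recall Grothendieck's inequality [5]. For a bounded bilinear form $\beta$ on $C_0(T)$ and finite families $(x_m)$, $(y_m)$,

$$\sum_m|\beta(x_m,y_m)|\le2\|\beta\|\,\Big\|\sum_m x_m^2\Big\|^{1/2}\Big\|\sum_m y_m^2\Big\|^{1/2}.\tag{2.2}$$

Moreover, $|\beta(x,x)|\le2\|\beta\|\int x^2d\mu$ for some measure $\mu$ of mass at most 1.

**THEOREM 2.1.** *There are absolute constants $\delta,c>0$ with the following property. Let a functional $g$ on $C_0(T)$ satisfy (2.1) at $\bar x=0$ with $s=2$. Then there is a measure $\mu$ of mass at most 1 such that, for $\|x\|\le\delta/B$,*

$$\Big|g(x)-g(0)-g'(0)x-\tfrac12g''(0)(x,x)\Big|\le cAB^3\|x\|\int x^2d\mu,\tag{2.3}$$

$$|g(x)-g(0)-g'(0)x|\le cAB^2\int x^2d\mu.\tag{2.4}$$

The proof treats disjoint vectors first, then vectors with bounded overlap, and finally arbitrary weighted families. The exponent 2 enters in the first step.

Below, $\mathbb R^n$ carries the maximum norm, $e_i$ are its unit vectors, and vectors are multiplied coordinatewise. The letter $c$ denotes absolute constants, not always the same. Put

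$$b_1=10^{-5},\qquad b_2=b_1/385,\qquad b_3=b_2/11.$$

**LEMMA 2.1.** *Let $h\in C^\infty(\mathbb R^n)$ have period 2 in each variable, and let $\|h^{(l)}\|\le b_1^l(l!)^2$ everywhere for $l\ge1$. Then*

$$V(h):=\sum_{i=1}^n|h(e_i)-h(0)|\le c.$$

*Proof.* For smooth $\varphi$ of period 2 in each variable, write $|\varphi|_l=\sup\|\varphi^{(l)}\|$. For $J\subset\{1,\dots,n\}$ put

$$D_k(J)=\sum_{I\subset J,\ |I|=k}\partial_I,\qquad \partial_I=\prod_{i\in I}\partial_i .$$

We estimate these operators by the familiar Riesz product average. Let $\xi_j=2e^{\mathrm i\vartheta_j}$, where the $\vartheta_j$ are independent with density $(1+\cos\vartheta)/2\pi$. Then $\mathbb E\xi_j=1$ and $\mathbb E\xi_j^r=0$ for $r\ge2$. Hence, for $a\in\mathbb C^n$,

$$E_k(a):=\sum_{|I|=k}\Big(\prod_{i\in I}a_i\Big)\partial_I\varphi(y)=\frac1{k!}\,\mathbb E\,\varphi^{(k)}(y)(a\xi,\dots,a\xi).$$

Splitting each argument into real and imaginary parts gives $|E_k(a)|\le(4\|a\|)^k|\varphi|_k/k!$. Consequently

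$$|D_k(J)\varphi|\le\frac{4^k}{k!}|\varphi|_k,\qquad\sum_{i\in J}\big(|\partial_iD_k(J)\varphi|+|\partial_iD_k(J\setminus i)\varphi|\big)\le\frac{9\cdot8^k}{k!}|\varphi|_{k+1}.\tag{2.5}$$

In the second inequality, the first terms are bounded by applying the first inequality to the derivative of $\varphi$ along a vector $z$ of signs. The remaining terms are $|\partial E_{k+1}/\partial a_i|$ at $a=1_J$. They are bounded by Cauchy's estimate for $\lambda\mapsto E_{k+1}(1_J+\lambda z)$ on $|\lambda|\le1$.

Fix an integer $N\ge1$. Let $\tau_1,\dots,\tau_n$ be independent exponential variables of rate $N$, and put

$$Z_t=(\min(t,\tau_j))_j,\qquad J_t=\{j:\tau_j\le t\},\qquad P(J)=\sum_{k<N}(-1/N)^kD_k(J).$$

Define $U_N\varphi(y)=\mathbb E\,P(J_2)\varphi(y+Z_2)$. We claim that

$$|\varphi-U_N\varphi|_l\le(22/N^2)^N|\varphi|_{l+N},\tag{2.6}$$

$$V(U_N\varphi)\le9e^{2N}\sum_{k<N}\frac{(8/N)^k}{k!}|\varphi|_{k+1}.\tag{2.7}$$

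While $j\notin J_t$, the $j$-th coordinate of $Z_t$ grows with unit speed, and $j$ enters $J_t$ at rate $N$. Also $D_k(J\cup j)=D_k(J)+\partial_jD_{k-1}(J)$ for $j\notin J$ and $k\geq 1$. Therefore

$$\begin{aligned}\frac d{dt}\,\mathbb E\,P(J_t)\varphi(y+Z_t)&=\mathbb E\sum_{j\notin J_t}\big[\partial_jP(J_t)+N\big(P(J_t\cup j)-P(J_t)\big)\big]\varphi(y+Z_t)\\&=(-1/N)^{N-1}\,\mathbb E\sum_{j\notin J_t}\partial_jD_{N-1}(J_t)\varphi(y+Z_t).\end{aligned}$$

Here $\sum_{j\notin J_t}\partial_j$ is a derivative along a vector of norm at most 1. Integrating over $[0,2]$ and using (2.5), we get

$$|\varphi-U_N\varphi|_0\le\frac{2\cdot4^{N-1}}{N^{N-1}(N-1)!}|\varphi|_N\le(8e/N^2)^N|\varphi|_N.$$

Since $U_N$ commutes with differentiation, (2.6) follows.

To prove (2.7), write $J=J_2$ and $Z=Z_2$. Then

$$V(U_N\varphi)\le\sum_i\mathbb E\int_0^1|\partial_iP(J)\varphi(Z+te_i)|\,dt.$$

Let $\Phi_i(t)$ be the value of $|\partial_iP(J\cup i)\varphi|+|\partial_iP(J\setminus i)\varphi|$ at the point $Z$ with its $i$-th coordinate replaced by $t$. The function $\Phi_i$ does not depend on $\tau_i$. By periodicity, the $i$-th integral above is at most $\int_0^2\Phi_i$. The density of $\tau_i$ on $[0,2]$ is at least $e^{-2N}$, so

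$$V(U_N\varphi)\le e^{2N}\,\mathbb E\sum_{i\in J}\Phi_i(\tau_i).$$

All terms of the last sum are evaluated at the same point $Z$. Thus (2.5) gives (2.7).

Now put $\varphi_0=h$ and $\varphi_{q+1}=\varphi_q-U_{2^q}\varphi_q$, and let $N=2^q$. We have $\sum_{i<q}2^i=N-1$ and $\sum_{i<q}(q-i)2^i\le2(N-1)$. For $1\le l\le N$, repeated use of (2.6) therefore yields

$$|\varphi_q|_l\le(352/N^2)^{N-1}|h|_{l+N-1}\le(1408\,b_1)^{N-1}(4b_1N^2)^l,$$

where we used $(l+N-1)!\le(2N)^{l+N-1}$. By (2.7),

$$V(U_N\varphi_q)\le36\,b_1N^2e^{(2+32b_1)N}(1408\,b_1)^{N-1}.$$

These bounds are summable over $q$, because $1408\,b_1e^{2+32b_1}<1$. Finally $V(\varphi_q)\le n|\varphi_q|_1\to0$, so $V(h)\le\sum_qV(U_{2^q}\varphi_q)\le c$. ∎

We shall twice use the following fact. If a real function $\phi$ on $\mathbb R^n$ extends holomorphically to $\|\operatorname{Im}z\|<\rho$, with $|\operatorname{Im}\phi|\le\alpha$ there, then on $\mathbb R^n$

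$$\|\phi^{(l)}\|\le2\alpha\,l!\,(e/\rho)^l\qquad(l\ge1).\tag{2.8}$$

Indeed, the $l$-th Taylor coefficient along a real unit vector is at most $2\alpha\rho^{-l}$ in modulus, and polarization costs a factor $l^l/l!\le e^l$.

For a smooth map $g$ from the ball $\|x\|<3$ of $\mathbb R^n$ into a normed space, put

$$[g]_b=\sup_{l\ge0}\ \sup_{\|x\|<3}\ \frac{\|g^{(l)}(x)\|}{b^l(l!)^2}.$$

**LEMMA 2.2.** *Let $k\ge1$, and let $(a_m)$ be a finite family in the unit ball of $\mathbb R^n$ such that each coordinate is non-zero for at most $k$ of its members. Then, for real-valued $g$,*

$$\sum_m|g(a_m)-g(0)|\le ck^c[g]_{b_2}.$$

*Proof.* Let $[g]_{b_2}=1$, and let $d$ be the least even integer with $3^d\ge2k$. Denote by $a_{mj}^\pm$ the positive and negative parts of the $j$-th coordinate of $a_m$. For $t=(t_m)$ define $\Psi=\Psi^+-\Psi^-$ by

$$\Psi_j^\pm(t)=\frac1d\log\Big(1+\sum_m\big(e^{da_{mj}^\pm}-1\big)\sin^d\frac{\pi t_m}2\Big).$$

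Then $\Psi$ has period 2 in each variable, $\Psi(0)=0$ and $\Psi(e_m)=a_m$. For real $t$ we have $0\le\Psi_j^\pm\le d^{-1}\log(ke^d)<3$.

Suppose $\|\operatorname{Im}t\|<1/(20d)$, and put $z_m=\sin(\pi t_m/2)$. Then $|\operatorname{Im}z_m|\le1/(10d)$. If $|z_m|\ge1/10$, the angle between $z_m$ and the real axis is at most $\pi/(2d)$, so $\operatorname{Re}z_m^d\ge0$. The other terms contribute at most $k(e/10)^d\le1/2$ in modulus. The argument of each logarithm thus has positive real part, and $|\operatorname{Im}\Psi_j|\le\pi/d$. By (2.8),

$$\|\Psi^{(l)}\|/l!\le(7/d)(55d)^l\qquad(l\ge1).$$

For $h=g\circ\Psi$, Faà di Bruno's formula gives

$$\frac{\|h^{(l)}\|}{l!}\le\sum_{i=1}^l\binom{l-1}{i-1}\,i!\,(385b_2)^i(55d)^{l-i}\le l!\,b_1^l\sum_{i=1}^l\frac{(55d/b_1)^{l-i}}{(l-i)!}\le l!\,b_1^l\,e^{55d/b_1}.$$

Since $e^{55d/b_1}\le ck^c$, the assertion follows from Lemma 2.1. ∎

In the next two lemmas, $\Gamma$ is a smooth map from the ball $\|a\|<3$ of $\mathbb R^n$ into the trilinear forms on $\mathbb R^n$. A *quadruple* $u=(a,v_1,v_2,v_3)$ consists of four vectors of norm at most 1. We write

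$$\Gamma\langle u\rangle=\Gamma(a)(v_1,v_2,v_3),\qquad w(u)=\max\big(1_{\{a\ne0\}},v_1^2,v_2^2,v_3^2\big)\in[0,1]^n,$$

where the indicator and the maximum are taken coordinatewise. The product $\theta u$ is obtained by multiplying all four vectors by $\theta$.

**LEMMA 2.3.** *If a finite family of quadruples satisfies $\|\sum_mw(u_m)\|\le k$, where $k\ge1$, then $\sum_m|\Gamma\langle u_m\rangle|\le ck^c[\Gamma]_{b_2}$.*

*Proof.* Let $\phi_m$ be linear functionals and $\|\sum v_m^2\|\le k$. The Cauchy–Schwarz and Khintchine inequalities give Littlewood's estimate

$$\sum_m|\phi_m(v_m)|\le\sqrt k\sum_j\Big(\sum_m\phi_m(e_j)^2\Big)^{1/2}\le2\sqrt k\sup_{\|z\|\le1}\sum_m|\phi_m(z)|.\tag{2.9}$$

Apply it to the three arguments of the forms $\Gamma(a_m)-\Gamma(0)$ in turn. Their total contribution is at most

$$8k^{3/2}\sup_{\|z_i\|\le1}\sum_m\big|(\Gamma(a_m)-\Gamma(0))(z_1,z_2,z_3)\big|,$$

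which is bounded by Lemma 2.2. By (2.9) in one argument and (2.2) in the other two, $\Gamma(0)$ contributes at most $4k^{3/2}\|\Gamma(0)\|$. ∎

The next lemma makes the dependence on $k$ linear. We sample the family at random and cut off the coordinates where the sample overlaps too much. As in the truncation proof of (2.2), the error is removed by iteration.

**LEMMA 2.4.** *If $[\Gamma]_{b_3}\le1$, there is a probability vector $\mu\in\mathbb R^n$ such that $|\Gamma\langle u\rangle|\le c\langle\mu,w(u)\rangle$ for all quadruples $u$.*

*Proof.* It suffices to prove, for finite families with weights $p_m>0$ and $w_m=w(u_m)$, that

$$\sum_mp_m|\Gamma\langle u_m\rangle|\le c\Big\|\sum_mp_mw_m\Big\|.\tag{2.10}$$

Indeed, the convex hull of the vectors $c\,w(u)-|\Gamma\langle u\rangle|\mathbf 1$ then misses the open negative orthant, and separation gives $\mu$.

By homogeneity we may assume $\|\sum p_mw_m\|\le1$ and bound the left side by $c$. Put

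$$H(\theta)=\sum_mp_m\,\operatorname{sign}(\Gamma\langle u_m\rangle)\,\Gamma\langle\theta u_m\rangle,\qquad\|\varphi\|_{(l)}=\max_{i\le l}\ \sup_{[0,1]^n}\|\varphi^{(i)}\|.$$

We must show that $H(\mathbf 1)\le c$.

a) *Derivatives in $\theta$.* Define $\Gamma_\theta(a)(v_1,v_2,v_3)=\Gamma(\theta a)(\theta v_1,\theta v_2,\theta v_3)$. Let $\tilde\Gamma$ be an $l$-th derivative of $\Gamma_\theta$ with respect to $\theta$, taken at a point of $[0,1]^n$ along unit vectors. After $r$ differentiations in $a$, the variable $\theta$ occurs in the argument $\theta a$, where $\|a\|<3$, and in $r+3$ linear places. By Leibniz' rule,

$$\|\tilde\Gamma^{(r)}\|\le(r+6)^l\,b_3^r\,((r+l)!)^2\le e^64^l(l!)^3(4eb_3)^r(r!)^2.$$

Hence

$$[\tilde\Gamma]_{b_2}\le e^64^l(l!)^3,\qquad\|H\|_{(l)}\le e^64^l(l!)^3\sum_mp_m.\tag{2.11}$$

b) *A random cut-off.* Let $\zeta_m$ be independent Feller diffusions, $d\zeta_m=\sqrt{2\zeta_m}\,dB_m$, with $\zeta_m(0)=p_m$. They are non-negative martingales, and

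$$\mathbb Ee^{-\lambda\zeta_m(1)}=\exp\big(-p_m\lambda/(1+\lambda)\big)\qquad(\lambda\ge0);\tag{2.12}$$

see [11, Ch. XI, §1]. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$, and let it act coordinatewise. For $k\ge1$ put

$$W_t=\sum_m\zeta_m(t)w_m,\qquad\eta=\chi(W_1/k),\qquad S_k\varphi(\theta)=\mathbb E\,\varphi(\eta\theta).$$

Note that $\chi(W_0/k)=\mathbf 1$.

Let $\psi$ be smooth near $[0,1]^n$, and put $\Phi(y)=\psi(\chi(y/k))$. Itô's formula gives

$$\mathbb E\psi(\eta)-\psi(\mathbf 1)=\int_0^1\mathbb E\sum_m\zeta_m(t)\,\Phi''(W_t)(w_m,w_m)\,dt.$$

The form $\Phi''(W_t)$ has norm at most $ck^{-2}\|\psi\|_{(2)}$, and it involves only the coordinates where $W_t<2k$. On those coordinates $\sum\zeta_mw_m^2\le W_t<2k$. By (2.2), applied to the restrictions of the vectors $\sqrt{\zeta_m}\,w_m$,

$$|\mathbb E\psi(\eta)-\psi(\mathbf 1)|\le c\|\psi\|_{(2)}/k.$$

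Take $\psi(\eta)=\varphi^{(i)}(\eta\theta)(\eta z_1,\dots,\eta z_i)$ with $i\le l$ and unit vectors $z_1,\dots,z_i$. This gives

$$\|\varphi-S_k\varphi\|_{(l)}\le\frac{c(l+1)^2}k\,\|\varphi\|_{(l+2)}.\tag{2.13}$$

c) *The averaged function.* By (2.12), $W_1$ has the law of $\sum_{(m,t)\in\Pi}t\,w_m$, where $\Pi$ is a Poisson process of pairs $(m,t)$, $t>0$, with intensity $p_me^{-t}dt$. For $\pi\in\Pi$, let $\eta^\pi$ be the cut-off computed from $\Pi\setminus\{\pi\}$.

Mecke's formula [12, Theorem 4.1] states that $\mathbb E\sum_{\pi\in\Pi}\phi(\pi,\Pi\setminus\{\pi\})$ equals the integral of $\mathbb E\,\phi(\pi,\Pi)$ against the intensity, for measurable $\phi\ge0$. Thus

$$e^{-1}\sum_mp_m\,\mathbb E|\tilde\Gamma\langle\eta u_m\rangle|=\mathbb E\sum_{\pi=(m,t)\in\Pi,\ t\ge1}|\tilde\Gamma\langle\eta^\pi u_m\rangle|.$$

Fix a coordinate $j$. If $\eta_j^\pi\ne0$ for some $\pi$ in the last sum, then the numbers $(w_m)_j$ belonging to the other points of that sum add up to less than $2k$. Otherwise all the quadruples $\eta^\pi u_m$ vanish at $j$. It follows that $\|\sum_\pi w(\eta^\pi u_m)\|\le3k$ for every realization, so Lemma 2.3 applies.

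The derivatives of $S_kH$ are sums $\sum_m\pm p_m\mathbb E\,\tilde\Gamma\langle\eta u_m\rangle$. Using (2.11), we conclude that

$$\|S_kH\|_{(l)}\le ck^c\,4^l(l!)^3.\tag{2.14}$$

d) *Iteration.* Put $R_0=I$ and $R_{q+1}=R_q(I-S_{2^q})$. By (2.13),

$$\|R_q\varphi\|_{(0)}\le\varepsilon_q\|\varphi\|_{(2q)},\qquad\varepsilon_q=c^q\,((2q)!)^2\,2^{-q(q-1)/2}.$$

In particular $\|R_qH\|_{(0)}\to0$, by (2.11). Since $R_q-R_{q+1}=R_qS_{2^q}$, inequality (2.14) yields

$$H(\mathbf 1)\le\sum_{q\ge0}\varepsilon_q\|S_{2^q}H\|_{(2q)}\le c\sum_{q\ge0}\varepsilon_q\,2^{cq}\,16^q\,((2q)!)^3.$$

This series converges, and its sum is an absolute constant. ∎

*Proof of Theorem 2.1.* First let $C_0(T)=\mathbb R^n$. Take $\delta=b_3/4$, $h(x)=A^{-1}g(\delta x/B)$ and $\Gamma=h'''$. Then $\|\Gamma^{(l)}\|\le36(4\delta)^{l+3}(l!)^2$, so $[\Gamma]_{b_3}\le1$. Let $\mu$ be given by Lemma 2.4.

Let $\|x\|\le1$ and $a_q=x\,1_{\{|x|>2^{-q}\}}$. Then $a_0=0$, and $a_q=x$ for large $q$. Move a point $a$ along the polygon $a_0,a_1,\dots$ and differentiate

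$$h(a)+h'(a)(x-a)+\tfrac12h''(a)(x-a,x-a).$$

With $a=a_q+t(a_{q+1}-a_q)$ in the $q$-th term, we obtain

$$h(x)-h(0)-h'(0)x-\tfrac12h''(0)(x,x)=\frac12\sum_q\int_0^1\Gamma(a)(x-a,\,x-a,\,a_{q+1}-a_q)\,dt.$$

Only indices with $2^{-q}<2\|x\|$ contribute. The integrand equals $8^{-q}\Gamma\langle u\rangle$ for the quadruple

$$u=\big(a,\ 2^q(x-a),\ 2^q(x-a),\ 2^q(a_{q+1}-a_q)\big),$$

and $w(u)\le4^{q+1}x^2$. The sum is therefore at most $c\|x\|\int x^2d\mu$ in modulus. Rescaling gives (2.3).

Now let $T$ be arbitrary. Finitely many $x\in C_0(T)$ can be approximated simultaneously, as closely as we wish, by $\sum_jx(t_j)\phi_j$. Here $t_j\in T$, and the finitely many $\phi_j\in C_0(T)$ satisfy $\phi_j\ge0$ and $\sum\phi_j\le1$. Apply the case just proved to $y\mapsto g(\sum y_j\phi_j)$, and place the resulting probability vector on the points $t_j$. As the finite set grows and the error tends to zero, any weak* cluster point of these measures satisfies (2.3).

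Finally, average this measure with Grothendieck's measure for $g''(0)$. After enlarging $c$, both (2.3) and (2.4) hold. ∎

## § 3. SECOND AND FIRST-ORDER SUFFICIENT OPTIMALITY CONDITIONS

For a feasible point $\bar x$ of Problem (I), we use the notation of [1]:

$$C(\bar x)=\{\lambda(x-\bar x):x\in C,\ \lambda\ge0\},\qquad K(y)=\{k-\lambda y:k\in K,\ \lambda\ge0\},$$

$$L=\{\xi\in C(\bar x):F'(\bar x)\xi\in K(F(\bar x))\}.$$

The point $\bar x$ is regular if $F'(\bar x)C(\bar x)-K(F(\bar x))=Y$. In that case, by [1, proof of Theorem 2.2], there is $\gamma>0$ such that every feasible $x$ admits $h\in L$ with

$$\|h-(x-\bar x)\|\le\gamma\,\|F(x)-F(\bar x)-F'(\bar x)(x-\bar x)\|.\tag{3.1}$$

**THEOREM 3.1.** *Let $X=C_0(T)$ and $\dim Y<\infty$. Let $f,F$ have Gevrey order 2 at a regular point $\bar x$ of Problem (I). Then there is a measure $\mu$, which can be kept unchanged when a continuous polynomial of degree at most 2 is added to $f$, with the following property. Suppose that $\Lambda\in Y^*$ is non-negative on $K$ and that $\mathcal L=f-\langle\Lambda,F\rangle$ satisfies*

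a) $\mathcal L'(\bar x)\ge0$ *on $C(\bar x)$, and* $\langle\Lambda,F(\bar x)\rangle=0$;

b) $\mathcal L''(\bar x)(\xi,\xi)\ge\sigma\int\xi^2d\mu$ *for all $\xi\in L$, with some $\sigma>0$.*

*Then $f(x)\ge f(\bar x)+\frac\sigma4\int(x-\bar x)^2d\mu$ for all feasible $x$ near $\bar x$.*

*Proof.* Let $\mu$ be the sum of the measures given by Theorem 2.1 at $\bar x$ for $f$ and for the components of $F$. For $f$ we use only (2.3), whose left side is unaffected by polynomials of degree at most 2.

Let $x$ be feasible and near $\bar x$. Put $\xi=x-\bar x$ and $Q(\xi)=\int\xi^2d\mu$. By (3.1) and (2.4), there is $h\in L$ with $\|h-\xi\|=O(Q(\xi))$. The values of a bounded quadratic form at $h$ and at $\xi$ therefore differ by $O(\|\xi\|Q(\xi))$. Apply this to $Q$ and to $\mathcal L''(\bar x)$. Then a), (2.3) and b) give

$$f(x)\ge\mathcal L(x)\ge f(\bar x)+\tfrac12\mathcal L''(\bar x)(\xi,\xi)-O(\|\xi\|Q(\xi))\ge f(\bar x)+\big(\tfrac\sigma2-O(\|\xi\|)\big)Q(\xi).\qquad∎$$

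*Remark 3.1.* Since $Q(\xi)\le\|\mu\|\|\xi\|^2$, condition b) is weaker than the coercivity required in [1, Theorem 3.1]. The last step of the proof is the two-norm argument of [3], [4]. What is new is that its remainder estimates need not be assumed.

We turn to Problem (II). Let $F(\bar x)=0$ and $G(\bar x)=0$, so that all constraints are active, as in [1]. Call $\bar x$ a Kuhn–Tucker point if there are $y^*\in Y^*$ and a measure $\Lambda$ such that

$$\mathcal L'(\bar x)=0,\qquad\text{where }\ \mathcal L=f+\langle y^*,F\rangle+\langle\Lambda,G\rangle.$$

For a measure $\nu$, the linearly perturbed objective

$$f_\nu(x)=f(x)-\langle\nu,G'(\bar x)(x-\bar x)\rangle$$

has the multiplier $\Lambda+\nu$ at $\bar x$.

Suppose that $T$ is finite, $F'(\bar x)$ is onto and $(F'(\bar x),G'(\bar x))$ is injective, hence left invertible. Then, by [1, Theorem 4.4], $\bar x$ is a local solution for $f_\nu$ whenever $\nu$ is strictly positive. For arbitrary $T$ we have the following result, which also needs no regularity.

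**THEOREM 3.2.** *Let $\bar x$ be a Kuhn–Tucker point of Problem (II) with $G(\bar x)=0$. Assume that $f,F,G$ have Gevrey order 2 at $\bar x$ and that $(F'(\bar x),G'(\bar x)):X\to Y\times C_0(T)$ has a bounded left inverse. Then there is a measure $\mu$ such that, for every $\varepsilon>0$,*

$$f_{\varepsilon\mu}(x)\ge f(\bar x)+\frac\varepsilon2\int|G(x)|\,d\mu\tag{3.2}$$

*for all feasible $x$ in some neighbourhood of $\bar x$. If $T$ carries a measure of full support, $\mu$ can be chosen so that this local minimum is strict.*

*Proof.* Take $\bar x=0$. Maps of Gevrey order 2 between Banach spaces are closed under composition, and under local inversion at a point where the derivative is invertible [13].

Let $P$ be the left inverse. The map $x\mapsto P(F(x),G(x))$ has derivative $I$ at 0. Compose its local inverse with $z\mapsto P(0,z)$. This gives a map $\Xi$ of Gevrey order 2 at $0\in C_0(T)$ such that

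$$x=\Xi(G(x))\quad\text{for all feasible }x\text{ near }0.$$

Put $R(x)=G(x)-G'(0)x$. The maps $\mathcal L\circ\Xi-f(0)$ and $R\circ\Xi$ vanish at 0 together with their first derivatives. Apply (2.4) to the first map and to the functionals $\langle\nu,R\circ\Xi\rangle$. We obtain a number $\kappa>0$, a measure $\mu_0$, and, for each measure $\nu$, a measure $\nu'$ with $\|\nu'\|\le\kappa\|\nu\|$, such that

$$|\mathcal L(x)-f(0)|\le\int G(x)^2d\mu_0,\qquad|\langle\nu,R(x)\rangle|\le\int G(x)^2d\nu'.$$

These inequalities hold for feasible $x$ in a neighbourhood of 0 that does not depend on $\nu$.

Define $\mu_{i+1}=\mu_i'$ and $\mu=\sum_{i\ge0}(2\kappa)^{-i}\mu_i$. Then $\mu\ge\mu_0$ and $|\langle\mu,R(x)\rangle|\le2\kappa\int G(x)^2d\mu$. Since $F(x)=0$ and $G(x)\le0$,

$$\begin{aligned}f_{\varepsilon\mu}(x)-f(0)&=\mathcal L(x)-f(0)+\int|G(x)|\,d(\Lambda+\varepsilon\mu)+\varepsilon\langle\mu,R(x)\rangle\\&\ge\big(\varepsilon-(1+2\kappa\varepsilon)\|G(x)\|\big)\int|G(x)|\,d\mu.\end{aligned}$$

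This proves (3.2).

For the last assertion, add a measure of full support to $\mu_0$ at the start. The integral in (3.2) then vanishes only if $G(x)=0$, in which case $x=\Xi(0)=0$. ∎

*Remark 3.2.* If $G$ is affine, then $f_\nu\ge f_{\varepsilon\mu}$ on the feasible set whenever $\nu\ge\varepsilon\mu$. Thus $\bar x$ is a local solution for $f_\nu$ whenever $\nu$ dominates a positive multiple of $\mu$. For finite $T$, every strictly positive $\nu$ does so.

## § 4. SHARPNESS OF THE SMOOTHNESS ASSUMPTION

Let $T$ be infinite. It then contains a sequence of disjoint non-empty open sets. We can therefore fix points $t_i$ and disjointly supported functions $y_i\in C_0(T)$ with $0\le y_i\le1=y_i(t_i)$.

**THEOREM 4.1.** *Let $T$ be infinite, and let $1\le\omega_l\to\infty$. There is an even, convex, infinitely differentiable functional $g\ge0$ on $C_0(T)$, with $g(0)=0$ and*

$$\|g^{(l)}(x)\|\le\omega_l^{\,l}\,(l!)^2\qquad(x\in C_0(T),\ l\ge1),\tag{4.1}$$

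*which has the following property. For no functional $\phi$ of Gevrey order 2 at 0, and in particular for no continuous polynomial, is 0 a local minimum point of $\phi-g$ on the cone $\{x\ge0\}$.*

*Proof.* For $q\ge1$ let $I_q$ be a set of $n_q$ indices, with $n_q$ to be chosen. We use the standard smoothing of the maximum function:

$$g_q(x)=\frac1{n_q}\log\Big(\frac1{n_q}\sum_{i\in I_q}\cosh\big(\beta_qx(t_i)\big)\Big),\qquad\beta_q=q\log(6n_q).$$

This functional is even, convex and non-negative, and it vanishes at 0.

If the variables $x(t_i)$ have imaginary parts smaller than $1/\beta_q$ in modulus, the sum has positive real part. By (2.8) and the inequality $(\log6n_q)^l\le2^l\,l!\sqrt{6n_q}$,

$$\|g_q^{(l)}\|\le\frac\pi{n_q}\,l!\,(e\beta_q)^l\le8n_q^{-1/2}(6q)^l(l!)^2.$$

Since $\sup_l(6q/\omega_l)^l<\infty$, we can choose $n_q$ so large that the right side is at most $2^{-q}\omega_l^{\,l}(l!)^2$ for all $l\ge1$. Then $g=\sum_qg_q$ is smooth and satisfies (4.1).

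For $i\in I_q$ we have $g_q(y_i/q)\ge n_q^{-1}\log3$, because $\cosh(\beta_q/q)\ge3n_q$. Hence

$$\sum_{i\in I_q}g(y_i/q)>1.$$

On the other hand, (2.4) gives a measure $\nu$ with $|\phi(x)-\phi(0)|\le\int|x|\,d\nu$ near 0. For large $q$ it follows that

$$\sum_{i\in I_q}|\phi(y_i/q)-\phi(0)|\le\|\nu\|/q<1.$$

So for every large $q$, one of the non-negative points $y_i/q$ gives $\phi-g$ a smaller value than 0 does. ∎

**COROLLARY 4.1.** *Let $T$ be infinite and $s\ge1$. Each of the following holds for all data of Gevrey order $s$ if and only if $s\le2$: estimate (1.1) with some measure $\mu$; Theorem 3.1; Theorem 3.2.*

*Proof.* The case $s\le2$ was settled in Sections 2 and 3. Take $g$ from Theorem 4.1 with $\omega_l=\log(l+e)$. It has every Gevrey order $s>2$, and $g'(0)=0$. For a measure $\mu$ put

$$\phi_\mu(x)=\tfrac12g''(0)(x,x)+\int x^2d\mu.$$

Estimate (1.1) would give $\phi_\mu-g\ge0$ near 0, contrary to Theorem 4.1.

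In Problem (I) take $Y=\{0\}$, $C=\{x\ge0\}$, $f=-g$ and $\bar x=0$. Whatever $\mu$ is, $f+\phi_\mu$ satisfies conditions a) and b) of Theorem 3.1 with $\sigma=2$. Yet 0 is not a local solution.

In Problem (II) take $X=C_0(T)$, $Y=\{0\}$, $G(x)=-x$ and $f=-g$. Then 0 is a Kuhn–Tucker point and $G'(0)$ is invertible. But 0 is not a local solution for $f_\nu=\langle\nu,\cdot\rangle-g$, however large the multiplier $\nu$ may be. ∎

*Remark 4.1.* The theorems of [1] cannot be used or extended literally on the cone $\{x\ge0\}$, even for quadratic objectives. By (2.2), $\sum_i|\beta(y_i,y_i)|<\infty$ for every bounded bilinear form $\beta$, so no Hessian is coercive on this cone.

Further, given any measure $\Lambda$, pass to a subsequence with $\langle\Lambda,y_i\rangle\le4^{-i}$. The objective

$$f(x)=\langle\Lambda,x\rangle-\sum_i2^{-i}x(t_i)^2$$

has multiplier $\Lambda$ at 0. For each $r>0$ it satisfies $f(ry_i)<0$ when $i$ is large.

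*Remark 4.2.* In Theorem 3.2 it is not enough that the derivative of the constraints be bounded below. Let $X=\ell_2$ and $Y=\{0\}$, and let $T$ be the non-negative part of the unit ball with the weak topology. Put $G(x)(t)=-\langle t,x\rangle$ and $f(x)=-\|x\|^2$. Then $\|G(x)\|\ge\|x\|/\sqrt2$, and the feasible set is $\{x\ge0\}$. For every $\nu$ and $r>0$ we have $f_\nu(re_i)\to-r^2$, so 0 is never a local solution.
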